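# Rotting Bandits with Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rotting bandit, the value of each arm decreases in an unknown way with the number of times it is pulled. When rewards are observed, the minimax regret with $K$ arms and $T$ rounds is $\tilde\Theta(\sqrt{KT})$, as in the stationary problem. The known algorithms use an arm's past rewards as an upper bound on its present value. We consider a learner who observes only noisy comparisons between pairs of pulls. Such a learner has no upper bound of this kind, and two arms can decay together without any change in the feedback. We prove that the minimax regret is nevertheless $\tilde\Theta(\sqrt{KT})$. Our algorithm needs no link function and no bound on the speed of decay, and it stores $O(\log T)$ numbers. We also identify what is lost by observing only comparisons. Worst-case regret $T^{\alpha}$ forces regret of order $T^{1-\alpha}$ on a stationary instance, even without noise. For fixed $K$, this trade-off is attained up to logarithmic factors.

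## 1 Introduction

A bandit learner has to find out which of several actions is best while collecting rewards from those same actions. The classical theory assumes that using an action does not change it, and that its reward can be measured. Both assumptions often fail when the rewards come from people, and each has been relaxed in its own line of work.

*Rotting bandits* (Heidari et al., 2016; Levine et al., 2017) let the value of an arm fall each time it is pulled. Seznec et al. (2019, 2020) showed that this costs almost nothing: one algorithm has regret $\tilde O(\sqrt{KT})$ on every instance and logarithmic regret on stationary ones. *Dueling bandits* (Yue et al., 2012; Ailon et al., 2014) replace the reward by a noisy comparison between two arms. The two difficulties often arise together, as in the following examples.

- A recommender shows two items and records which one the user picks. Each source of content gets stale as it is used, and the user never reports a score.
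- A campaign rotates among ads that wear out with exposure, while seasonal effects move all response rates in an unknown way. Only differences between responses at nearby times are then informative.

Is $\sqrt{KT}$ regret still possible in such problems? To our knowledge this question has been open. The guarantees for rotting bandits require numerical rewards. Those for non-stationary dueling bandits concern changes that the learner does not cause, and they give the rate $T^{2/3}$ under a variation budget.

The obstacle is that monotonicity does not survive taking differences. The gap between two rotting arms can change sign many times. It can also stay at zero while both arms sink far below a third, so a rejected arm must be checked again and again. Starting a new search whenever the favorite arm wears out is too expensive, since one search can cost $\sqrt{KT}$ and all $K$ arms can wear out in turn.

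Our contributions are as follows.

- We give an algorithm with regret $\tilde O(\sqrt{KT})$ against the best allocation of pulls, which matches the stationary lower bound up to logarithmic factors.
- We assume only that a comparison favors the better pull by a margin at least proportional to the gap. This covers the usual preference models, and also numerical rewards with an arbitrary common trend.
- We determine, for fixed $K$ and up to logarithmic factors, the trade-off between worst-case and stationary regret. This separates comparisons from numerical rewards.

Section 2 defines the model. Section 3 treats the general case, and Section 4 treats stationary instances. Section 5 reviews related work, and Section 6 concludes. All proofs are in the appendices.

## 2 Model and Preliminaries

There are $K\ge2$ arms and $T\ge2$ rounds. The $n$-th pull of arm $i$ has value $\mu_i(n)$. These values are fixed in advance and unknown. We write $v_i(t)$ for the value of the next pull of arm $i$ at the start of round $t$.

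In round $t$ the learner chooses a pair $(a_t,c_t)$, pulls $a_t$, and then pulls $c_t$. She earns the two values, denoted $x_t$ and $x'_t$, but does not observe them.

If $a_t\ne c_t$, the round is a *duel*, and she observes $Y_t\in[-1,1]$. Typically $Y_t=1$ if $c_t$ wins and $Y_t=-1$ otherwise. Let $d_t$ be the conditional mean of $Y_t$ given everything that precedes the observation. If $a_t=c_t$, the round is *solo* and gives no feedback, and we set $Y_t=d_t=0$.

The regret is measured against the best allocation of $2T$ pulls:

$$
\mathcal R(T)=\mathrm{OPT}(T)-\mathbb E\sum_{t=1}^T(x_t+x'_t),\qquad
\mathrm{OPT}(T)=\max_{N_1+\dots+N_K=2T}\ \sum_{i=1}^K\sum_{n=1}^{N_i}\mu_i(n).
$$

**Assumption 2.1 (Rotting).** Each $\mu_i$ is non-increasing and takes values in $[0,1]$.

**Assumption 2.2 (Margin).** There is $\kappa\in(0,1]$ such that in every duel

$$
x'_t>x_t\ \Rightarrow\ d_t\ge\kappa(x'_t-x_t),\qquad
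x'_t<x_t\ \Rightarrow\ d_t\le-\kappa(x_t-x'_t).
$$

The learner does not know $\kappa$. Subject to Assumption 2.2, the law of $Y_t$ may depend on the history in any way.

**Example 2.1.** The following models satisfy Assumption 2.2, as verified in Appendix E.

- **(a)** $d_t=\phi(x'_t-x_t)$ for an unknown odd link $\phi$ that is concave on $[0,1]$ with $\phi(1)>0$. This includes the linear, Bradley–Terry and Thurstone models, and noiseless comparisons.
- **(b)** Preferences between pulls satisfy strong stochastic transitivity and the stochastic triangle inequality. The value of a pull is its probability of beating a fixed reference item.
- **(c)** The learner pulls one arm per time step $s$ and sees a reward in $[0,1]$. Its mean is $\kappa x+b_s$, where $x$ is the value of the pull and $(b_s)$ is an arbitrary unknown sequence fixed in advance.

### 2.1 Optimal Policy

An optimal policy takes the $2T$ largest values, and their order is irrelevant. A pull is therefore a mistake only if it is worse than a pull that is still unused at the end. Define the best remaining value and the *waste* by

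$$
\lambda_t=\max_i v_i(t+1),\qquad
W(t)=\sum_{s=1}^t\big[(\lambda_t-x_s)^++(\lambda_t-x'_s)^+\big].
$$

**Lemma 2.1.** Under Assumption 2.1, every policy satisfies $\mathcal R(T)\le\mathbb E\,W(T)$.

**Proof:** See Appendix B. This is the exchange argument of Heidari et al. (2016), Levine et al. (2017) and Seznec et al. (2019).

## 3 General Case

The Leader And Challengers (**LAC**) algorithm pulls one arm, the *leader*, in every round. It tests randomly chosen *challengers* against the leader on several *tracks* at once. We first assume that $T$ is known.

**Known Horizon**

Let $\ell=\ln(2T^3)$, and let $L$ be an integer with $1\le L\le\log_2T$. For $1\le r\le L$ define

$$
n_r=4^{L-r},\qquad P_r=2^rn_r=2^{2L-r},\qquad \beta_r=\sqrt{2n_r\ell}.
$$

The tracks are $r=r_0,\dots,L$, where $r_0=\min\{r\ge1:P_r\le T\}$. Track $r$ *owns* the rounds $t\equiv2^{r-1}\pmod{2^r}$, so no round has two owners. Its *blocks* are the intervals $\{(k-1)P_r+1,\dots,kP_r\}$ for $k\ge1$. Each block contains $n_r$ rounds owned by the track.

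> **Algorithm 1: LAC**
>
> **Input:** $K$, $T$, $L$.
>
> **Initialize:** let the leader $a$ be any arm.
>
> **For** $t=1,\dots,T$:
>
> 1. **Draw.** Each track $r$ whose block starts at $t$ draws a uniformly random challenger $c^{(r)}$, sets its score $S_r\leftarrow0$, and opens.
> 2. **Play.** If $t$ is owned by an open track $r$ with $c^{(r)}\ne a$, play $(a,c^{(r)})$ and set $S_r\leftarrow S_r+Y_t$. Otherwise play $(a,a)$ and go to the next round.
> 3. **Reject.** If $S_r<-\beta_r$, close track $r$ until its next block.
> 4. **Promote.** If $S_r>\beta_r$, set $S_r\leftarrow0$ and toss a fresh coin with heads probability $1/(4L)$. On heads, set $a\leftarrow c^{(r)}$.

Three features of the algorithm drive the analysis.

First, short tests continue during long ones. They detect a leader and a long-running challenger that decay together.

Second, challengers are random. If $m$ arms lie above some level, about $K/m$ tests find one of them. When a leader decays through that level, $m$ falls permanently. All searches for this level therefore take about $\sum_mK/m\approx K\ln K$ tests in total.

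Third, a promotion does not interrupt the other tracks, since frequent promotions could otherwise prevent long tests from finishing. A poor challenger may then carry a score earned against an earlier leader. Such a score buys at most one coin toss against a better leader, so it rarely undoes a successful search.

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold. Let $K\le T$ and $J=\lceil\log_2K\rceil$. With probability at least $1-2/T$, LAC satisfies $W(t)\le19A$ for all $t\le T$, where

$$
A=\frac{12JL\sqrt{2\ell}}{\kappa}\left(T\,2^{-L}+74\,LK\ell\,2^{L}\right). \tag{1}
$$

With $L=\max\{1,\lfloor\frac12\log_2(T/(K\ell^2))\rfloor\}$, there is an absolute constant $C$ such that, for all $K,T\ge2$,

$$
\mathcal R(T)\le\mathbb E\max_{t\le T}W(t)\le\frac C\kappa\sqrt{KT}\,\ln K\,\ln^{5/2}T. \tag{2}
$$

**Proof:** See Appendix C.1.

Apart from the leader and the round number, LAC stores one arm, one score and one bit per track. Its amortized work per round is constant.

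**Unknown Horizon**

When $T$ is unknown, we restart LAC on consecutive epochs of lengths $2,4,8,\dots$

**Corollary 3.1.1.** Under Assumptions 2.1 and 2.2, LAC with restarts has regret $O(\kappa^{-1}\sqrt{KT}\ln K\ln^{5/2}T)$ for every $T\ge2$.

**Proof:** See Appendix C.2.

**Lower Bound**

The standard stationary construction (Auer et al., 2002; Gajane et al., 2015) shows that (2) has the right dependence on $K$, $T$ and $\kappa$, up to logarithmic factors.

**Proposition 3.2.** Let $Y_t\in\{-1,1\}$ have mean $\kappa(x'_t-x_t)$ in every duel. Every algorithm has regret at least $\frac18\min\{T,\sqrt{KT}/\kappa\}$ on some stationary instance.

**Proof:** See Appendix C.3.

## 4 Stationary Case

An instance is *stationary* if every $\mu_i$ is constant. LAC keeps testing poor arms on such instances. With numerical rewards this is unnecessary, because a drop in the leader's value is visible at no cost. With comparisons it cannot be avoided.

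**Theorem 4.1.** Let the law of $Y_t$ in a duel be any fixed function of $(x_t,x'_t)$. Let $\mathcal R_0$ be the regret of an algorithm on the stationary instance with $\mu_1\equiv1$ and $\mu_i\equiv\frac12$ for $i>1$. Let $\mathcal R_1$ be its worst-case regret under Assumption 2.1. Then

$$
(4\mathcal R_0+1)(4\mathcal R_1+1)\ge T.
$$

**Proof:** See Appendix D.1.

Logarithmic regret on this one instance thus forces worst-case regret $\Omega(T/\ln T)$. Since $\mathcal R_0\le\mathcal R_1$, the worst-case regret is also $\Omega(\sqrt T)$ with two arms and no noise. With noiseless numerical rewards it is $O(K)$ (Heidari et al., 2016).

For fixed $K$, the whole trade-off is attained up to logarithmic factors. We run LAC briefly with a small $L$, keep the leader, and continue with a large $L$.

**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold. Let $K\le T$ and $\alpha\in[\frac12,1)$. There is an algorithm, given $K$, $T$ and $\alpha$, with the following two guarantees.

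- On every instance, its regret is $O(\kappa^{-1}K\ln K\cdot T^{\alpha}\ln^{7/2}T)$.
- On each stationary instance and for all sufficiently large $T$, its regret is $O(\kappa^{-1}T^{1-\alpha}\ln^{3/2}T)$.

The implied constants are absolute.

**Proof:** See Appendix D.2.

## 5 Related Work

**Rotting bandits.** Heidari et al. (2016) solved the noiseless problem. Levine et al. (2017) introduced the noisy problem and obtained regret $\tilde O(K^{1/3}T^{2/3})$. Seznec et al. (2019, 2020) improved this to $\tilde O(\sqrt{KT})$. All of these results use numerical rewards. Seznec et al. (2020) also showed that regret can be linear when decay with use is mixed with decay over time. Example 2.1(c) shows that an arbitrary time effect is harmless when all arms share it. Lugosi et al. (2023) combine adversarial rewards with a dependence on pull counts, which they assume is known.

**Dueling bandits.** Yue et al. (2012) introduced the $K$-armed problem under the conditions of Example 2.1(b). Ailon et al. (2014) and Gajane et al. (2015) studied models based on utilities. Keeping an incumbent and testing other arms against it goes back to the Interleaved Filter of Yue et al., and also underlies Winner Stays (Chen and Frazier, 2017). In these works, playing an arm does not change it.

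**Non-stationary dueling bandits.** Saha and Gupta (2022) obtain dynamic regret $\tilde O(\sqrt{SKT})$ for $S$ switches and $\tilde O((KV)^{1/3}T^{2/3})$ for variation $V$. Buening and Saha (2023) and Suk and Agarwal (2023) adapt to an unknown number of changes. These results concern changes that the learner does not cause. In a rotting instance, $S$ can be of order $T$ and $V$ of order $K$, so a formal substitution gives $(KT)^{2/3}$.

**Techniques.** Rechecking arms at many scales is used by Auer et al. (2019) and by the adaptive dueling algorithms above. The harmonic sum over a shrinking set is familiar from randomized paging (Fiat et al., 1991). The proof of Theorem 4.1 adapts the hidden-change argument of Garivier and Moulines (2011). Removing a common trend by randomization is standard in semiparametric bandits (Krishnamurthy et al., 2018).

## 6 Discussion

We showed that comparisons suffice to learn rotting bandits at the stationary minimax rate, up to logarithmic factors. The proof never estimates how the preferences drift. It counts how many arms remain above each level, and these counts are monotone even though the comparisons are not.

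We also showed that comparisons have a cost on easy instances. A learner who wants a worst-case guarantee must keep paying for tests that would be unnecessary with numerical rewards.

Two questions remain. We do not know whether any of the logarithmic factors in (2) is necessary. In addition, Theorems 4.1 and 4.2 differ by a factor of about $K$, so the dependence of the trade-off on the number of arms is open.

## References

- N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. ICML, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- T. Kleine Buening, A. Saha. ANACONDA: An improved dynamic regret algorithm for adaptive non-stationary dueling bandits. AISTATS, 2023.
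- B. Chen, P. Frazier. Dueling bandits with weak regret. ICML, 2017.
- A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. J. Algorithms, 1991.
- P. Gajane, T. Urvoy, F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. ICML, 2015.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. IJCAI, 2016.
- A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
- N. Levine, K. Crammer, S. Mannor. Rotting bandits. NIPS, 2017.
- G. Lugosi, C. Pike-Burke, P.-A. Savalle. Bandit problems with fidelity rewards. JMLR, 2023.
- A. Saha, S. Gupta. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. ICML, 2022.
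- J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, M. Valko. Rotting bandits are no harder than stochastic ones. AISTATS, 2019.
- J. Seznec, P. Ménard, A. Lazaric, M. Valko. A single algorithm for both restless and rested rotting bandits. AISTATS, 2020.
- J. Suk, A. Agarwal. When can we track significant preference shifts in dueling bandits? NeurIPS, 2023.
- Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The $K$-armed dueling bandits problem. J. Comput. Syst. Sci., 2012.

## A The Azuma–Hoeffding Inequality

Let $Y_1,\dots,Y_n\in[-1,1]$ be adapted to a filtration, and let $d_k$ be the conditional mean of $Y_k$ given the past. For every $\beta>0$,

$$
\mathbb P\Big(\Big|\sum_{k=1}^n(Y_k-d_k)\Big|>\beta\Big)\le2\exp\Big(-\frac{\beta^2}{2n}\Big). \tag{3}
$$

## B Optimal Policy

### B.1 Proof of Lemma 2.1

Identify the $n$-th pull of arm $i$ with the pair $(i,n)$. Let $U$ be the set of the learner's pulls, and let $U^*$ be the set of pulls of an optimal allocation. Both sets have $2T$ elements, so $|U^*\setminus U|=|U\setminus U^*|$. By Assumption 2.1, every pull outside $U$ has value at most $\lambda_T$. Hence

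$$
\sum_{(i,n)\in U^*}\mu_i(n)-\sum_{(i,n)\in U}\mu_i(n)
\le\sum_{(i,n)\in U\setminus U^*}\big(\lambda_T-\mu_i(n)\big)\le W(T).
$$

Taking expectations proves the lemma. ∎

## C General Case

### C.1 Proof of Theorem 3.1

Define

$$
\Delta_r=\frac{12L\beta_r}{n_r},\qquad
\Gamma=\frac{12JL\sqrt{2\ell}}{\kappa},\qquad
\theta_r=\frac{J\Delta_r}{\kappa}=\Gamma2^{r-L},\qquad
Z=74K\ell.
$$

Then $A=\Gamma(T2^{-L}+LZ2^L)$, $\beta_r\ge1$ and $\theta_L>1$. Moreover,

$$
\theta_rP_r=\Gamma2^L,\qquad \beta_r/P_r=\sqrt{2\ell}\,2^{-L}. \tag{4}
$$

Let $\mathcal F_t$ be the history before round $t$, excluding the draws made in that round. Let

$$
m_t(u)=|\{i:v_i(t)\ge u\}|.
$$

By Assumption 2.1, the set counted by $m_t(u)$ can only shrink with $t$.

A *window* of track $r$ is a set of consecutive owned rounds within one of its blocks and within $\{1,\dots,T\}$. It is *accurate* if $|\sum(Y_t-d_t)|\le\beta_r$ over the window. Round $t$ is *sound* if $t\le T$ and all windows ending before $t$ are accurate.

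The *run* at an owned round $t$ is the window of all owned rounds since the score was last set to zero, up to and including $t$. After the Play step, the score is the sum of the outcomes over the run.

We start with four observations. The last three assume that the windows involved are accurate.

**Observation 1:** All windows are accurate with probability at least $1-1/T$.

A window is determined by its first and last rounds, so there are at most $T^2$ windows. By (3), each one is inaccurate with probability at most $2e^{-\ell}=T^{-3}$.

**Observation 2:** When a track tosses a coin, its run contains a round with $d_t>0$. When it closes, its run contains a round with $d_t<0$.

Indeed, the outcomes of the run sum to more than $\beta_r$ in the first case, and to less than $-\beta_r$ in the second.

**Observation 3:** Every window of track $r$ has $\sum d_t\ge-4\beta_r$.

Between rounds the score lies in $[-\beta_r-1,\beta_r]$, and resets within a block only decrease it. Hence $\sum Y_t\ge-2\beta_r-1$ over the window, and $\sum d_t\ge-3\beta_r-1\ge-4\beta_r$.

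**Observation 4:** Consider a complete block of track $r$. If $d_t\ge\Delta_r$ in every owned round in which the track is open, then the track tosses at least $4L$ coins in this block.

By Observation 2 the track never closes, so $\sum Y_t\ge n_r\Delta_r-\beta_r=(12L-1)\beta_r$. If it tosses $k$ coins, then $\sum Y_t\le k(\beta_r+1)+\beta_r\le(2k+1)\beta_r$. Thus $k\ge6L-1\ge4L$.

***Step 1:** a good challenger makes lasting progress.*

Fix a track $r$, the first round $\sigma$ of one of its blocks, and two levels $u$ and $u'=u+\Delta_r/\kappa$. Let $F$ be the event that some sound round $\rho\ge\sigma+P_r$ satisfies

$$
x_\rho<u,\qquad m_\rho(u)=m_\sigma(u),\qquad m_\rho(u')=m_\sigma(u').
$$

In words, the leader is below $u$ after the block, although no arm has crossed either level. We claim that

$$
\mathbb P(F^c\mid\mathcal F_\sigma)\ge\frac{m_\sigma(u')}{3K}. \tag{5}
$$

Let $G=\{i:v_i(\sigma)\ge u\}$ and $G'=\{i:v_i(\sigma)\ge u'\}\subseteq G$. The challenger drawn by track $r$ at round $\sigma$ belongs to $G'$ with probability $m_\sigma(u')/K$. Condition on this event. It suffices to show that $F$ then has probability at most $2/3$.

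Let $\tau$ be the first round $t\ge\sigma$ with $a_t\in G$, or $\infty$ if there is none. This is a stopping time. Suppose that $F$ occurs at round $\rho$. Then the sets of arms with value at least $u$ and at least $u'$ equal $G$ and $G'$ at the start of every round from $\sigma$ to $\rho$. There are two cases.

*Case 1: $\tau>\sigma+P_r$.* Throughout the block the leader is below $u$ and the challenger has value at least $u'$. Assumption 2.2 gives $d_t\ge\Delta_r$ in every owned round in which the track is open. By Observation 4, the track tosses at least $4L$ coins. All of them are tails, since heads would give $\tau\le\sigma+P_r$. The probability that the block has $4L$ tosses and that its first $4L$ tosses are tails is at most $(1-\frac1{4L})^{4L}\le1/e$.

*Case 2: $\tau\le\sigma+P_r$.* The leader is in $G$ at round $\tau$ and outside $G$ at round $\rho$. Let $t\in[\tau,\rho)$ be the first round with $a_{t+1}\notin G$. In round $t$, some track tosses heads for a challenger outside $G$.

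Every duel $s\in[\tau,t]$ of this challenger is against a leader in $G$, so $d_s<0$. By Observation 2, its run must have started before $\tau$. Hence this coin is the first one that the track tosses from round $\tau$ onward. For each track, the probability that its first toss from round $\tau$ onward is heads is at most $1/(4L)$. There are at most $L$ tracks, so this case has probability at most $1/4$.

Since $1/e+1/4<2/3$, the claim (5) follows.

***Step 2:** few blocks contain a poor leader.*

Fix a track $r$ and a number $\lambda$. Call round $t$ *$(r,\lambda)$-low* if it is sound, $m_t(\lambda)\ge1$, and $x_t<\lambda-\theta_r$. Call a block of track $r$ *low* if it contains such a round. We claim that

$$
\mathbb P(\text{track }r\text{ has more than }Z\text{ low blocks})\le e^{-\ell}. \tag{6}
$$

Let $t_1$ be the first low round. Given $t_q$, let $\sigma_q$ be the first round of the next block of track $r$, and let $t_{q+1}$ be the first low round at or after $\sigma_q+P_r$. Times that do not exist are set to $\infty$. All of these are stopping times. Let $Q$ be the number of finite $t_q$. Every low block contains some $t_q$ or starts at some $\sigma_q$, so there are at most $2Q$ low blocks.

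We use the levels $u_j=\lambda-j\Delta_r/\kappa$ for $j=0,\dots,J$, so that $u_J=\lambda-\theta_r$. If $t_{q+1}=\infty$, set $\xi_q=1$. Otherwise set

$$
\xi_q=\frac1J\sum_{j=0}^{J-1}
\frac{\mathbf 1\{m_{t_{q+1}}(u_j)<m_{\sigma_q}(u_j)\ \text{ or }\ m_{t_{q+1}}(u_{j+1})<m_{\sigma_q}(u_{j+1})\}}{m_{\sigma_q}(u_{j+1})}.
$$

The denominators are positive because $m_{t_{q+1}}(\lambda)\ge1$. Thus $\xi_q\in[0,1]$, and $\xi_q$ is $\mathcal F_{\sigma_{q+1}}$-measurable.

We first bound the conditional mean of $\xi_q$ from below. If $\sigma_q>T$ or $m_{\sigma_q}(\lambda)=0$, then $\xi_q=1$. Otherwise write $m_j=m_{\sigma_q}(u_j)$, so that $1\le m_0\le\dots\le m_J\le K$.

Let $F_j$ be the event of Step 1 for $\sigma=\sigma_q$ and $(u,u')=(u_{j+1},u_j)$. If $t_{q+1}<\infty$ and the $j$-th indicator is zero, then $F_j$ occurs with $\rho=t_{q+1}$. Therefore

$$
\xi_q\ge\frac1J\sum_{j=0}^{J-1}\frac{\mathbf 1\{F_j^c\}}{m_{j+1}},
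$$

and this also holds when $t_{q+1}=\infty$. By (5), the inequality of arithmetic and geometric means, and $K^{1/J}\le2$,

$$
\mathbb E[\xi_q\mid\mathcal F_{\sigma_q}]
\ge\frac1{3KJ}\sum_{j=0}^{J-1}\frac{m_j}{m_{j+1}}
\ge\frac1{3K}\Big(\frac{m_0}{m_J}\Big)^{1/J}
\ge\frac1{6K}. \tag{7}
$$

Next we bound the sum of the $\xi_q$ from above. Let $H_K=\sum_{k\le K}1/k$, and note that $H_K\le1+\ln T\le\ell$. Fix $j$. The indices $q<Q$ at which the count at $u_{j+1}$ drops have distinct values of $m_{\sigma_q}(u_{j+1})$, so their terms sum to at most $H_K$. The indices at which the count at $u_j$ drops have distinct values of $m_{\sigma_q}(u_j)$. Since $m_{\sigma_q}(u_j)\le m_{\sigma_q}(u_{j+1})$, their terms also sum to at most $H_K$. Hence

$$
\sum_{q<Q}\xi_q\le2H_K\le2\ell. \tag{8}
$$

Let $M=\lceil36K\ell\rceil$. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, successive conditioning and (7) give

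$$
\mathbb E\exp\Big(-\sum_{q\le M}\xi_q\Big)\le e^{-M/(12K)}\le e^{-3\ell}.
$$

By (8) and Markov's inequality, $\mathbb P(Q>M)\le e^{2\ell}e^{-3\ell}=e^{-\ell}$. As $2M\le Z$, this proves (6).

Apply (6) to every track and every $\lambda\in\{0,1/T,\dots,1\}$. There are at most $2T^2$ such pairs, and $2T^2e^{-\ell}=1/T$. Together with Observation 1, we obtain an event of probability at least $1-2/T$ on which all windows are accurate and every pair has at most $Z$ low blocks. We work on this event from now on.

Fix $T'\le T$, and let $\lambda$ be $\lambda_{T'}$ rounded down to a multiple of $1/T$. Replacing $\lambda_{T'}$ by $\lambda$ decreases $W(T')$ by at most $2$. Every round $t\le T'$ is sound and has $m_t(\lambda)\ge1$. Let $D_s$ be the union of the low blocks of track $s$ for this $\lambda$. Then

$$
t\le T',\ t\notin D_s\quad\Longrightarrow\quad x_t\ge\lambda-\theta_s. \tag{9}
$$

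We also have

$$
\sum_{s=r_0}^L\theta_s|D_s|\le LZ\,\Gamma2^L\le A,\qquad T\theta_{r_0}\le2A. \tag{10}
$$

The first bound follows from (4). The second is immediate if $r_0=1$. If $r_0>1$, then $T<2P_{r_0}$, and it follows from (4) again.

***Step 3:** the waste of the leader.*

If $\lambda-x_t>\theta_{r_0}$, there is a track $s$ with $\theta_s<\lambda-x_t\le2\theta_s$, because $\lambda-x_t\le1<\theta_L$. By (9), $t\in D_s$. Hence (10) gives

$$
\sum_{t\le T'}(\lambda-x_t)^+\le T\theta_{r_0}+\sum_s2\theta_s|D_s|\le4A.
$$

In a solo round, $(\lambda-x'_t)^+\le(\lambda-x_t)^++(x_t-x'_t)$. For each arm, the differences $x_t-x'_t$ over its solo rounds sum to at most $1$. The second pulls of solo rounds therefore contribute at most $4A+K$.

***Step 4:** the waste of the challengers.*

For a round $t\le T'$ owned by track $r$, let $g_t=\lambda-v_{c^{(r)}}(t)$, where $c^{(r)}$ is the track's current challenger. Within a block, $g_t$ is non-decreasing. The second pull of a duel contributes $g_t^+$ to the waste. We divide the owned rounds into three classes.

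- Round $t$ is *small* if $g_t\le2\theta_{r_0}$. Otherwise, let $s(t)$ be the track with $2\theta_{s(t)}<g_t\le4\theta_{s(t)}$.
- It is *covered* if it is not small and $t\in D_{s(t)}$.
- It is *clear* in the remaining case.

By (10), the small rounds contribute at most $4A$ in total, and so do the covered rounds.

In a clear round, (9) gives $x_t\ge\lambda-\theta_{s(t)}\ge\lambda-g_t/2$. If the round is a duel, then $x_t-x'_t\ge g_t/2$, and Assumption 2.2 gives $g_t\le-2d_t/\kappa$. If it is solo, then $d_t=0$. By Observation 3, the duels in any window of clear rounds of track $r$ contribute at most $8\beta_r/\kappa$.

It remains to count such windows. Fix a block of track $r$. Its small rounds form an initial segment of its owned rounds. For each low block $I$ of a track $s$, its owned rounds with $t\in I$ and $s(t)=s$ form a window, possibly empty, because $s(t)$ is monotone. These windows make up exactly the covered rounds. So the clear rounds of the block form at most $1+k$ windows, where $k$ is the number of low blocks of all tracks that meet this block.

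Track $r$ has at most $2T/P_r$ blocks. A block of track $s$ meets $\max\{1,P_s/P_r\}$ of them at most, since blocks are dyadic intervals. By (4),

$$
\beta_r\max\{1,P_s/P_r\}=\max\{\beta_r,\beta_s\}\le\sqrt{2\ell}\,2^L.
$$

The clear rounds therefore contribute at most

$$
\sum_{r=r_0}^L\frac{8\beta_r}{\kappa}\Big(\frac{2T}{P_r}+Z\sum_{s=r_0}^L\max\Big\{1,\frac{P_s}{P_r}\Big\}\Big)
\le\frac{8L\sqrt{2\ell}}{\kappa}\big(2T2^{-L}+LZ2^L\big)\le2A.
$$

***Step 5:** the regret.*

Adding Steps 3 and 4 and the rounding error gives $W(T')\le18A+K+2\le19A$. This proves the first statement. Since $W(t)\le2T$ always, it also gives $\mathbb E\max_{t\le T}W(t)\le19A+4$.

Now take $L$ as in the theorem. If $T<4K\ell^2$, then $2T\le4\ell\sqrt{KT}$ and (2) is trivial. Otherwise $K\le T$, $L\le\ell$, and

$$
\frac1{2\ell}\sqrt{T/K}\le2^L\le\frac1\ell\sqrt{T/K}.
$$

The bracket in (1) is then at most $76\,\ell\sqrt{KT}$, so $A=O(\kappa^{-1}J\ell^{5/2}\sqrt{KT})$. Lemma 2.1 completes the proof. ∎

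### C.2 Proof of Corollary 3.1.1

Given the history at the start of an epoch, the remaining pulls form an instance that satisfies both assumptions. Since $\lambda_t$ is non-increasing, $W(T)$ is at most the sum of the wastes of the epochs, each measured at its own last round played. By (2), the epoch of length $2^k$ has expected waste $O(\kappa^{-1}\sqrt{K2^k}\,k^{5/2}\ln K)$, even if it is cut short. Every epoch that starts by round $T$ has $2^k\le2T$. Summing over these epochs and applying Lemma 2.1 proves the claim. ∎

### C.3 Proof of Proposition 3.2

Let $\gamma=\frac14\min\{1,\sqrt{K/T}/\kappa\}$. Under $\mathbb P_0$ all values are $0$. Under $\mathbb P_j$ arm $j$ has constant value $\gamma$ and the other arms have value $0$. Let $N_j$ be the number of pulls of arm $j$, and choose $j$ with $\mathbb E_0N_j\le2T/K$.

Only duels involving arm $j$ distinguish the two laws. Each contributes $-\frac12\ln(1-\kappa^2\gamma^2)\le\kappa^2\gamma^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. By the chain rule and Pinsker's inequality,

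$$
\mathbb E_jN_j\le\frac{2T}K+2T\kappa\gamma\sqrt{T/K}\le\frac{3T}2.
$$

The regret under $\mathbb P_j$ is $\gamma(2T-\mathbb E_jN_j)\ge\gamma T/2$. ∎

## D Stationary Case

### D.1 Proof of Theorem 4.1

Let $M=\lfloor4\mathcal R_0\rfloor+1$ and $w=\lfloor T/M\rfloor$. If $M>T$, the claim is immediate, so assume $M\le T$. Divide the first $Mw$ pulls of arm 1 into $M$ segments of length $w$. Call a segment *blind* if all its pulls are made, and all are made in solo rounds.

Run the algorithm on the stationary instance. Let $N$ be the number of pulls of the other arms, so that $\mathbb EN=2\mathcal R_0$. At most $N$ segments are not blind. This is trivial if $N>T$. If $N\le T$, then arm 1 is pulled at least $T$ times, and each segment that is not blind contains its own duel with another arm. Hence some segment $\{s+1,\dots,s+w\}$ is blind with probability at least $1-2\mathcal R_0/M\ge\frac12$.

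Now change the instance by setting $\mu_1(n)=0$ for $n>s$. The two executions can be coupled to agree until the first duel that uses a pull of arm 1 with index above $s$. If the segment is blind in the first execution, the second one makes at least $w$ pulls of value $0$. Each of them could have been replaced by a pull of value $\frac12$. Thus $\mathcal R_1\ge w/4$, and

$$
4\mathcal R_1+1\ge w+1>\frac TM\ge\frac T{4\mathcal R_0+1}.\qquad∎
$$

### D.2 Proof of Theorem 4.2

We use the notation of Appendix C.1. Let $L_1$ be the largest positive integer such that

$$
T_1:=(\lfloor Z\rfloor+1)\,2^{2L_1-1}\le T^{1-\alpha}.
$$

If there is none, set $T_1=0$. In the first phase, run LAC with inputs $(K,T,L_1)$ for $T_1$ rounds. In the second phase, restart LAC from the current leader with inputs $(K,T,L_2)$, where $L_2=\max\{1,\lfloor\alpha\log_2T\rfloor\}$.

**Worst case.** The first phase wastes at most $2T^{1-\alpha}$. By (1), the expected waste of the second phase is

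$$
O\big(\kappa^{-1}J\ell^{3/2}(T^{1-\alpha}+K\ell^2T^\alpha)\big).
$$

The two wastes add as in Appendix C.2, which gives the first guarantee.

**Stationary instances.** Let $\mu^*$ be the largest value and $\gamma$ the smallest positive gap to it. If there is no positive gap, the regret is zero. As $T$ grows, $2^{L_1}$ grows polynomially in $T$. So for large $T$, track 1 is used in the first phase and has $\theta_1<\gamma$.

Apply (6) to this track with $\lambda=\mu^*$, and apply Observation 1 to both phases. With probability at least $1-3/T$, all windows are accurate and one of the $\lfloor Z\rfloor+1$ blocks of track 1 in the first phase is not low. At the first round of that block the leader is optimal, and every track starts a new block.

From then on the leader stays optimal. Indeed, consider the first later promotion of a suboptimal arm. All the duels in its run were against optimal leaders, so they have $d_t<0$, which contradicts Observation 2.

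In the second phase, regret therefore comes only from duels with suboptimal challengers, and each such duel costs at most $-d_t/\kappa$. By Observation 3, a block of track $r$ costs at most $4\beta_r/\kappa$. By (4), the total is at most

$$
\sum_r\frac{2T}{P_r}\cdot\frac{4\beta_r}{\kappa}
\le\frac{8L_2\sqrt{2\ell}}{\kappa}\,T2^{-L_2}
=O\big(\kappa^{-1}T^{1-\alpha}\ell^{3/2}\big).
$$

The first phase adds at most $2T^{1-\alpha}$, and the failure event adds at most $6$. ∎

## E Example 2.1

### E.1 Link functions

Concavity and $\phi(0)=0$ give $\phi(z)\ge z\phi(1)$ on $[0,1]$. Since $\phi$ is odd, Assumption 2.2 holds with $\kappa=\phi(1)$.

### E.2 Transitive preferences

Suppose that all pulls and a reference item $o$ are totally ordered by $\succeq$, with each pull of an arm ranked at least as high as its next pull. Let $\delta(y,z)=2\,\mathbb P(y\text{ beats }z)-1$, which is antisymmetric and is nonnegative for $y\succeq z$. The two conditions state that, for $y\succeq z\succeq w$,

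$$
\max\{\delta(y,z),\delta(z,w)\}\le\delta(y,w)\le\delta(y,z)+\delta(z,w).
$$

The value of $y$ is $\mu(y)=(1+\delta(y,o))/2$. Let $y\succeq z$. If $z\succeq o$ or $o\succeq y$, the conditions give $0\le\delta(y,o)-\delta(z,o)\le\delta(y,z)$. If $y\succeq o\succeq z$, they give

$$
0\le\delta(y,o)-\delta(z,o)=\delta(y,o)+\delta(o,z)\le2\delta(y,z).
$$

In all cases $0\le\mu(y)-\mu(z)\le\delta(y,z)$. Both assumptions follow, with $\kappa=1$.

### E.3 A common trend

Use two consecutive time steps for each round. In a duel, pull the two arms in a uniformly random order, and let $Y_t$ be the reward of $c_t$ minus the reward of $a_t$. Averaging over the two orders cancels the trend, so $d_t=\kappa(x'_t-x_t)$. The trend adds the same total to every policy. The regret in rewards over $2T$ steps is therefore $\kappa\mathcal R(T)=\tilde O(\sqrt{KT})$.
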